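# A Short Proof of Practical Consensus for Self-Triggered Coordination over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Tesi and De Persis proved that a self-triggered ternary controller with adaptive thresholds drives an undirected connected network to practical consensus under unknown bounded noise, and that the network stops in finite time if the noise vanishes. This paper gives a short, self-contained proof of their theorem, with the same consensus set. It rests on one identity: a moving node ends its step three step lengths short of the mean of the values it received. No Lyapunov function is needed, and the proof applies to every directed graph in which each node has a neighbor. It also shows that the network stops whenever the limit superior of the noise magnitude is below $3\varepsilon/(4d_{\max})$, where $\varepsilon$ is the sensitivity parameter and $d_{\max}$ is the largest degree. The constant $3/4$ cannot be increased.

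## I. Introduction

A consensus network has no restoring force along the direction of agreement. Biased communication errors can therefore carry all the nodes away together. Shi, Tesi and De Persis [1] prevent this drift by letting each node ignore any disagreement that is small relative to its own state. Their main result [1, Theorem 4] states that, for every bounded noise, the state eventually stays in an explicit neighborhood of consensus, and that it comes to rest in finite time if the noise tends to zero. The aim of this paper is to prove that result by a simpler argument.

*Literature review*

Sign controllers for finite-time consensus were studied by Cortés [2]. De Persis and Frasca [3] introduced the self-triggered ternary version and proved its convergence with the Lyapunov function $\frac12x^\top Lx$, where $L$ is the symmetric graph Laplacian. Adaptive thresholds were added in [1] and in its conference version [4]. All numbered references to [1], and all comparisons with it, concern the arXiv version.

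The proof in [1] has three stages. The first bounds the state through an analysis of cases and sub-cases. The second handles small noise with another invariance argument and the Lyapunov function of [3]. The third handles large noise: it establishes a sign-preservation lemma, divides the sampling instants into three classes, and excludes certain transitions between them. We are not aware of a shorter published proof.

Matsume, Wang and Ishii [5] treat a related ternary protocol with a fixed threshold, on directed graphs with adversarial nodes. They read it as a discrete-time averaging iteration and track the gaps between the sorted states. Maximum principles and one-sided inequalities are also standard tools for asynchronous iterations [6] and averaging dynamics [7].

*Summary of contributions*

We prove [1, Theorem 4] in full, together with the state bound on which it depends, without invoking any earlier result. The three stages are simplified as follows.

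1. A single identity for the end value of a step gives the state bound, with no cases.
2. The same identity, applied to the node with the largest asymptotic oscillation, shows that the network stops under small noise. This replaces the Lyapunov analysis and the second invariance argument.
3. A one-sided estimate of the local averages replaces the sign-preservation lemma and the analysis of transitions.

The second item is the main new ingredient. It removes the need for an undirected graph. It also relaxes the stopping condition $|w|_\infty<\varepsilon/(2d_{\max})$ of [1, Theorem 3] to a condition with the best possible constant.

Several elementary observations are taken from earlier work. The bound $2d_i$ on the slope of a local average comes from [3]. From [1] we retain the idea of examining the first crossing of a level, the expression of an end value through the received data, the bound (8) on the thresholds, and the monotonicity of a local average while its node moves.

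Section II gives the model and outlines the results, and Section III recalls the controller. Section IV contains the whole proof. Section V gives the example that shows sharpness, and Section VI concludes. The Appendix adapts the argument to bounded delays.

### A. Notation

The nodes form the set $I=\{1,\dots,n\}$. Node $i$ receives data from a nonempty set of neighbors $\mathcal N_i\subseteq I\setminus\{i\}$. We put $d_i:=|\mathcal N_i|$ and $d:=d_{\max}=\max_i d_i$. Neither symmetry nor connectivity is assumed, so the undirected connected graphs of [1] are a special case. The maximum norm of a vector $v$ is $|v|_\infty$.

## II. Framework and Outline of the Main Results

### A. Network dynamics

Each node has a scalar state $x_i$, an input $u_i$ and a transmitted value $z_i$, related by

$$
\dot x_i=u_i,\qquad z_i=x_i+w_i. \tag{1}
$$

The noise $w$ is an arbitrary bounded signal. We write

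$$
W:=\sup_{t\ge0}|w(t)|_\infty,\qquad \omega:=\limsup_{t\to\infty}|w(t)|_\infty\le W .
$$

The initial state is arbitrary, with $\overline x:=\max_i x_i(0)$, $\underline x:=\min_i x_i(0)$ and $\chi_0:=|x(0)|_\infty$. The exact and the noisy local averages are

$$
\operatorname{ave}_i:=\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad
\operatorname{ave}^w_i:=\sum_{j\in\mathcal N_i}(z_j-x_i).
$$

They differ by at most $dW$.

### B. Outline of the main results

Fix the sensitivity parameter $\varepsilon\in(0,1)$. The constants of [1] are

$$
\gamma:=\Big(1+\frac{4d}{\varepsilon}\Big)\frac W3,\qquad
r:=\varepsilon\max\{1,\chi_0\}+\Big(\frac\varepsilon3+3d\Big)W, \tag{2}
$$

and the practical consensus set is

$$
\mathcal D:=\Big\{x\in\mathbb R^n:\ \Big|\sum_{j\in\mathcal N_i}(x_j-x_i)\Big|<r\ \text{ for all } i\in I\Big\}.
$$

For the controller recalled next, we show that $|x(t)|_\infty$ never exceeds $\max\{\chi_0,\gamma\}$ (Lemma 1), that $x$ is eventually constant if $\omega<3\varepsilon/(4d)$ (Lemma 2), and that $x$ eventually stays in $\mathcal D$ for every bounded noise (Theorem 1).

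## III. Self-Triggered Coordination with Adaptive Thresholds

### A. Control action and triggering times

Node $i$ uses the threshold $\varepsilon_i(t):=\varepsilon\max\{1,|x_i(t)|\}$ and takes its first sample at time $0$. After sampling at time $s$, it holds the input $u_i$ on $[s,s+\Delta[$ and samples again at $s+\Delta$, where

$$
(u_i,\Delta)=
\begin{cases}
\Big(\operatorname{sign}\operatorname{ave}^w_i(s),\ \dfrac{|\operatorname{ave}^w_i(s)|}{4d_i}\Big) & \text{if } |\operatorname{ave}^w_i(s)|\ge\varepsilon_i(s),\\[2ex]
\Big(0,\ \dfrac{\varepsilon}{4d_i}\Big) & \text{otherwise.}
\end{cases} \tag{3}
$$

This is the scheme (6)–(10) of [1].

We call $[s,s+\Delta]$ a *step* of node $i$, and $x_i(s+\Delta)$ its *end value*. The step is *upward*, *idle* or *downward* according as the held input is $1$, $0$ or $-1$.

Every step has $\Delta\ge\varepsilon/(4d)$. Hence finitely many steps start in any bounded time interval, and the solution is defined for all $t\ge0$. Replacing $(x,w)$ by $(-x,-w)$ maps solutions to solutions and exchanges upward and downward steps. This is what "by symmetry" means below.

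### B. The end value of a step

In an upward step, (3) gives

$$
4d_i\Delta=\sum_{j\in\mathcal N_i}z_j(s)-d_ix_i(s)\ \ge\ \varepsilon|x_i(s)|. \tag{4}
$$

Dividing the equality by $d_i$, we find that the end value is

$$
x_i(s)+\Delta=\frac1{d_i}\sum_{j\in\mathcal N_i}z_j(s)-3\Delta. \tag{5}
$$

The node thus halts at distance $3\Delta$ below the mean of the values it received.

## IV. Noisy Case

### A. Boundedness of the state

**Lemma 1.** *Let $x$ solve (1), (3). If $c\ge\overline x$ and $|c|\ge\gamma$, then $x_i(t)\le c$ for all $i\in I$ and $t\ge0$. In particular, $|x(t)|_\infty\le\max\{\chi_0,\gamma\}$ for all $t\ge 0$.*

*Proof.* A state can rise above $c$ only during an upward step whose end value exceeds $c$. Suppose such steps exist, and take one with the earliest starting time $s$, say a step of node $i$. No state exceeds $c$ up to time $s$, so (5) gives $c<c+W-3\Delta$. Thus $\Delta<W/3$. Since $x_i(s)\le c<x_i(s)+\Delta$, inequality (4) yields

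$$
|c|\le|x_i(s)|+\Delta\le\Big(1+\frac{4d}\varepsilon\Big)\Delta<\gamma, \tag{6}
$$

a contradiction. The last assertion follows by taking $c=\max\{\chi_0,\gamma\}$ and using symmetry. ∎

### B. Stopping under low-magnitude noise

**Lemma 2.** *Let $x$ solve (1), (3). If $\omega<3\varepsilon/(4d)$, then $x$ is eventually constant.*

*Proof.* Each non-idle step displaces its node by at least $\varepsilon/(4d)$, so it suffices to show that $x$ converges. Put

$$
h_j:=\limsup_{t\to\infty}x_j(t),\qquad \ell_j:=\liminf_{t\to\infty}x_j(t).
$$

These are finite by Lemma 1. Choose $i$ maximizing $h_i-\ell_i$, and suppose that this maximum is positive.

Being bounded and not convergent, $x_i$ is not eventually monotone. Node $i$ therefore makes infinitely many steps in each direction. Once it has begun an upward step, $x_i$ stays at or below the end value of that step until the next upward step begins. Hence $h_i$ is at most the limit superior of these end values, and (5) gives

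$$
h_i\le\frac1{d_i}\sum_{j\in\mathcal N_i}h_j+\omega-\frac{3\varepsilon}{4d}<\frac1{d_i}\sum_{j\in\mathcal N_i}h_j. \tag{7}
$$

By symmetry, $\ell_i>\frac1{d_i}\sum_{j\in\mathcal N_i}\ell_j$. Subtracting, we see that $h_i-\ell_i$ is strictly less than the mean of $h_j-\ell_j$ over $j\in\mathcal N_i$. This contradicts the choice of $i$. ∎

### C. Consensus under general noise

**Theorem 1.** *Consider the network (1) with the controller (3), on any graph in which each node has a neighbor. For every initial state and every bounded noise:*

*(i) the state enters $\mathcal D$ in finite time and stays there from then on;*

*(ii) if $\omega<3\varepsilon/(4d)$, and in particular if $w(t)\to0$, the state reaches a point of $\mathcal D$ in finite time and remains at that point.*

*Proof.* By Lemma 1 and (2), at all times

$$
\varepsilon_i(t)\le\varepsilon\max\{1,\chi_0\}+\varepsilon\gamma=r-\tfrac53dW. \tag{8}
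$$

If $\omega<3\varepsilon/(4d)$, then $x$ is eventually constant by Lemma 2. All late steps are then idle, so the final state satisfies $|\operatorname{ave}_i|<\varepsilon_i+dW\le r$ for every $i$. This proves (ii), and also (i) when $W<3\varepsilon/(4d)$.

Now let $W\ge3\varepsilon/(4d)$, that is, $\varepsilon/2\le\frac23dW$. The slope of $\operatorname{ave}_i$ is $\sum_{j\in\mathcal N_i}(u_j-u_i)$. It is always at most $2d_i$, and it is at most $0$ during upward steps of node $i$.

Throughout any step $[s,s+\Delta]$ of node $i$ that is not upward,

$$
\operatorname{ave}_i(t)\ \le\ \big[\operatorname{ave}^w_i(s)+2d_i\Delta\big]+dW\ <\ \varepsilon_i(s)+\frac\varepsilon2+dW\ \le\ r. \tag{9}
$$

Indeed, by (3) the bracket equals $\operatorname{ave}^w_i(s)+\varepsilon/2<\varepsilon_i(s)+\varepsilon/2$ in an idle step, and $-2d_i\Delta<0$ in a downward step. The last inequality in (9) follows from (8).

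Upward steps cannot increase $\operatorname{ave}_i$. Hence $\operatorname{ave}_i<r$ from the first non-upward step of node $i$ onward. Such a step exists, since otherwise $x_i(t)=x_i(0)+t$ would be unbounded. By symmetry, $\operatorname{ave}_i>-r$ from some time onward. As there are finitely many nodes, (i) follows. ∎

This completes the proof of [1, Theorem 4].

*Remark 1.* The other delay-free theorems of [1] follow as well. Taking $c=\overline x$ when $|\overline x|\ge\gamma$, and $c=\gamma$ otherwise, Lemma 1 and symmetry give [1, Theorem 2]. If $W\le3\varepsilon/(4d)$, the inequality $\Delta<W/3$ in the proof of Lemma 1 is already impossible. The hypothesis $|c|\ge\gamma$ can then be dropped, and all states remain in $[\underline x,\overline x]$. Together with Theorem 1(ii), this gives [1, Theorem 3] and, for $w\equiv0$, [1, Theorem 1]. ∎

*Remark 2.* By Lemma 1, the first non-upward step of any node starts no later than $2\max\{\chi_0,\gamma\}$, and so does its first non-downward step. For $W\ge3\varepsilon/(4d)$, the proof therefore shows that $x(t)\in\mathcal D$ for all $t\ge2\max\{\chi_0,\gamma\}$. Lemma 2 gives no estimate of the stopping time. ∎

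## V. An Example at the Critical Noise Level

The strict inequality in Theorem 1(ii) cannot be relaxed, for any value of $d$, even on undirected connected graphs.

Take the complete bipartite graph $K_{d,d}$ and put $\delta:=\varepsilon/(4d)$. Let $p$ be the triangular wave that starts at $\delta/2$ and moves at unit speed between $\delta/2$ and $-\delta/2$. Give the nodes on one side the initial value $\delta/2$ and the noise $6p$. Give those on the other side the initial value $-\delta/2$ and the noise $-6p$. Then $W=\omega=3\delta=3\varepsilon/(4d)$.

At time $0$, a node at $-\delta/2$ receives $7\delta/2$ from each neighbor. Its noisy average is $4d\delta=\varepsilon$, which equals its threshold, so it makes an upward step of length $\delta$. The nodes at $\delta/2$ make the opposite step. At time $\delta$ the two sides have exchanged both their states and their noise values, and the pattern repeats. The states are $\pm p(t)$ for all $t$ and do not converge.

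## VI. Conclusions

The practical consensus theorem of [1] follows from the identity (5) and the estimate (9). Applied at the first crossing of a level, the identity bounds the state. Applied at the node of largest oscillation, it shows that the network stops when the asymptotic noise magnitude is below $3\varepsilon/(4d_{\max})$, and this constant is optimal. Neither argument requires an undirected graph. A natural next question is how long stopping can take on a directed graph.

## Appendix: Communication Delays

The proof also covers the delayed scheme of [1, Appendix]. In that scheme, node $i$ requests data at time $t^i_k$, with $t^i_0=0$, and updates its input at a time $s^i_k\in[t^i_k,t^i_k+\tau]$, where $\tau$ bounds the delays. It applies (3) at $s=s^i_k$, with $\operatorname{ave}^w_i(s)$ replaced by

$$
\operatorname{ave}^{w,\tau}_i(s):=\sum_{j\in\mathcal N_i}\big(z_j(v_j)-x_i(s)\big),\qquad v_j\in[t^i_k,s^i_k].
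$$

The next request is made at $t^i_{k+1}=s^i_k+\Delta$, and the ternary input is held until $s^i_{k+1}$. The input is zero before $s^i_0$.

Let $\gamma'$, $r'$ and $\mathcal D'$ be defined as in Section II-B, with $W':=W+3\tau$ in place of $W$.

**Theorem 2.** *Consider the delayed scheme on any graph in which each node has a neighbor. For every initial state and every bounded noise, $x$ enters $\mathcal D'$ in finite time and stays there. If $\omega+\tau<3\varepsilon/(4d)$, then $x$ is eventually constant.*

*Proof.* A step is now an interval $[s^i_k,s^i_{k+1}]$, whose length lies between $\Delta$ and $\Delta+\tau$. For an upward step, (4) holds with $z_j(v_j)$ in place of $z_j(s)$. The end value is therefore at most

$$
\frac1{d_i}\sum_{j\in\mathcal N_i}z_j(v_j)-3\Delta+\tau,\qquad s-\tau\le v_j\le s .
$$

Use this bound in place of (5).

In the proof of Lemma 1, with $c=\max\{\chi_0,\gamma'\}$, we obtain $\Delta<(W+\tau)/3$. Then

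$$
|c|\le\Big(1+\frac{4d}\varepsilon\Big)\Delta+\tau<\gamma',
$$

because $\frac23(1+4d/\varepsilon)\ge1$. This contradiction and symmetry give $|x(t)|_\infty\le\max\{\chi_0,\gamma'\}$, and hence (8) with $r'$ and $W'$. The proof of Lemma 2 applies with $\omega+\tau$ in place of $\omega$, which proves the second assertion.

Since each state moves at speed at most one, $|\operatorname{ave}^{w,\tau}_i(s)-\operatorname{ave}_i(s)|\le d(W+\tau)$. An eventually constant state therefore ends in $\mathcal D'$, which settles the case $W+\tau<3\varepsilon/(4d)$. Otherwise $\varepsilon/2\le\frac23dW'$, and throughout every non-upward step

$$
\operatorname{ave}_i(t)\le\operatorname{ave}^{w,\tau}_i(s)+2d_i(\Delta+\tau)+d(W+\tau)<\varepsilon_i(s)+\frac\varepsilon2+dW'\le r'.
$$

The proof ends as for Theorem 1. ∎

Theorem 2 contains [1, Theorem 6], with the same radius. The state bound used in its proof is weaker than the one stated in [1, Theorem 5], which we neither use nor reprove.
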